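# The cost of jumps and corners in Gaussian mixture density models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, to leading order, how many Gaussian kernels are needed to model a strictly positive, piecewise analytic density on a bounded interval. The kernels have positive weights and free means and variances, and the model is normalized over the interval. When the density has at least one breakpoint, the least relative entropy attainable with $M$ kernels is $\exp(-(c+o(1))\sqrt M)$. We find $c$ explicitly, along with its counterpart for $L_p$ error. Jumps and convex corners each require two families of kernels, while every other breakpoint requires one. In uniform approximation of continuous densities, positivity of the weights therefore doubles the cost of a convex corner and leaves the leading cost of other breakpoints unchanged.

## 1 Introduction

A system that compresses or classifies with a mixture model pays for each kernel in storage and computation. It also pays for modeling error, which in compression appears as excess bit rate. The best tradeoff between these costs is a property of the model class, and no training procedure can improve on it.

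Popat and Picard [1] build a Gaussian mixture from the cells of a clustering. They prove a convergence result for the probabilities of fixed sets, without a rate. Their Appendix B examines the ripple left when regularly spaced kernels are summed, and suppresses it by widening all kernels by one factor. They note that optimizing every mean and variance would do better. This paper determines how much can be achieved in that way for densities with jumps, corners, and weaker breakpoints.

The answer depends on which way a corner points. The densities $(2-|x|)/3$ and $(1+|x|)/3$ on $[-1,1]$ are equally smooth, yet the second needs asymptotically twice as many kernels as the first.

### 1.1 Terms and notation

Let $\phi_s$ be the centered Gaussian density of variance $s$, with $\phi=\phi_1$ and with $\phi_s=0$ for $s\le0$. The standard normal distribution function is $\Phi$. An *$M$-kernel model* on a compact interval $\mathcal X$ is a function

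$$q(x)=\sum_{j=1}^M w_j\,\phi_{\sigma_j^2}(x-\mu_j),\qquad w_j>0,\quad \sigma_j>0,\quad \mu_j\in\mathbb R,\quad \int_{\mathcal X}q=1. \tag{1.1}$$

Normalization over $\mathcal X$ is the convention used in [1] for discretized kernels. Norms and the relative entropy $D(f\|q)=\int f\ln(f/q)$ are taken over $\mathcal X$.

A probability density function (PDF) $f$ is *admissible* if $\mathcal X$ divides into finitely many intervals such that

- on each interval, $f$ agrees with a function that is analytic and positive in a neighborhood of the closed interval;
- there is at least one interior *breakpoint*, where the two adjacent analytic branches are different functions.

Translate a breakpoint to the origin, and write its right and left branches as $f_+$ and $f_-$. Then

$$f_+(x)-f_-(x)=c\,x^m+O(x^{m+1}),\qquad c\ne0. \tag{1.2}$$

The breakpoint is a *jump* if $m=0$ and a *corner* if $m=1$. A corner is *convex* if $c>0$ and *concave* if $c<0$. Define

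$$k=\begin{cases}2&\text{at a jump or a convex corner,}\\ 1&\text{at every other breakpoint.}\end{cases}$$

### 1.2 Location mixtures and signed sums

Ma, Wu, and Yang [2] determine, within constant factors, the number of kernels of a fixed width needed to approximate several classes of Gaussian location mixtures. They identify lower bounds with both locations and scales free as an outstanding difficulty.

More is known when the weights may have either sign. Hangelbroek and Ron [3] give algebraic rates over smoothness classes. The closest work is that of Darrow [4]. For a continuous piecewise analytic function with breakpoints of orders $m_i\ge1$, he shows that uniform error $e^{-T}$ costs

$$\Big(\frac1{\pi^2}\sum_i\frac1{m_i}+o(1)\Big)T^2 \tag{1.3}$$

signed Gaussians. This parallels the theorems of Newman [5] and Stahl [6] on rational approximation. The count (1.3) is a lower bound for mixtures, but we show that it is not their true cost when there is a convex corner. We also treat jumps and relative entropy, which (1.3) does not cover.

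Three ideas used below appear in [4]: sorting kernels by scale, moving their centers with their widths, and a quadrature rule with tapered spacing. Our lower bound is an alternation argument in the manner of de la Vallée Poussin. Gaussian smoothing was used to count modes and zeros of mixtures by Silverman [7] and by Kalai, Moitra, and Valiant [8]. Following regions of constant sign through time is a classical device for parabolic equations [9]. The new step is to show that, at a jump or a convex corner, the two sides need essentially disjoint sets of kernels.

## 2 The number of kernels

Let $f$ be admissible. Let $1\le p<\infty$, and allow $p=\infty$ as well if $f$ is continuous. Summing over breakpoints, put

$$S_p=\sum_i\frac{k_i}{m_i+1/p}. \tag{2.1}$$

In both propositions, $f$ and $p$ are fixed and $T\to\infty$.

**Proposition 1.** Suppose an $M$-kernel model satisfies $\|f-q\|_p\le e^{-T}$, or that $p=2$ and $D(f\|q)\le e^{-2T}$. Then $M\ge(S_p/\pi^2-o(1))T^2$.

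A proof is given in Appendix A.

**Proposition 2.** There are models with at most $(S_p/\pi^2+o(1))T^2$ kernels and $\|f-q\|_p\le e^{-T}$. For $p=2$, they can be chosen so that also $D(f\|q)\le e^{-2T}$.

A proof is given in Appendix B.

Taking infima over $M$-kernel models, the two propositions give

$$\inf_q\|f-q\|_p=e^{-(\pi+o(1))\sqrt{M/S_p}},\qquad \inf_qD(f\|q)=e^{-(2\pi+o(1))\sqrt{M/S_2}}. \tag{2.2}$$

### 2.1 Examples

Table I lists the coefficient of $\sqrt M$ in the negative logarithm of the least error. Its last column comes from (1.3).

TABLE I: Coefficient of $\sqrt M$ in the exponent

| PDF | Relative entropy | Uniform error | Uniform error, signed weights |
|---|---|---|---|
| $(2-\lvert x\rvert)/3$ on $[-1,1]$ | $\pi\sqrt6$ | $\pi$ | $\pi$ |
| $(1+\lvert x\rvert)/3$ on $[-1,1]$ | $\pi\sqrt3$ | $\pi/\sqrt2$ | $\pi$ |
| Positive histogram with $J\ge1$ interior jumps | $\pi/\sqrt J$ | no convergence | no convergence |

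### 2.2 Why some breakpoints count twice

The following picture guides both proofs. Regard a kernel as the point $(\mu_j,\sigma_j^2)$ in a half-plane. The model is then the result of heat flowing down to the horizontal axis from sources at these points.

Each analytic branch of $f$ has an approximate continuation upward. A curve of sources can join two continuations only where they agree, and its weights are positive only if the slope drops across the curve. At a jump the continuations never agree. At a convex corner they agree along one curve, but the slope rises across it. In these two cases a third solution has to be inserted between them, which takes two curves.

## 3 Discussion

### 3.1 Kernels of equal width

If all kernels share one variance $\sigma^2$ and the admissible PDF $f$ has a jump, then $D(f\|q)\ge c_0/M$ for some $c_0>0$ depending on $f$.

To see this, note that $\ln q+x^2/(2\sigma^2)$ is convex. By the Cauchy–Schwarz inequality, the masses of three consecutive intervals of length $h$ satisfy $Q_2^2\le e^{h^2/\sigma^2}Q_1Q_3$. Place the middle interval against the jump on its high side, and let $h$ be a small multiple of $\min(\sigma,1)$. The masses of $f$ violate the inequality by a fixed factor, so $D(f\|q)$ is at least a constant times $h$.

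If instead $M\sigma$ is small, recall that a truncated Gaussian has variance at most $\sigma^2$. Then $q$ puts three quarters of its mass on a set of length at most $4M\sigma$, and $D(f\|q)$ is bounded away from zero.

### 3.2 Other forms of the model

Renormalizing a mixture on the whole line to $\mathcal X$ cannot increase $D(f\|q)$. The relative entropy lower bound therefore covers such mixtures too.

A model on $\mathcal X^d$ with $M$ separable kernels, as in [1], has marginals of the form (1.1). Since marginalization cannot increase relative entropy, the same lower bound holds for every PDF on $\mathcal X^d$ with an admissible marginal. No matching upper bound is claimed for $d>1$.

## 4 Conclusions

For strictly positive, piecewise analytic densities on an interval with at least one breakpoint, (2.2) gives the exact leading exponent of the best Gaussian mixture approximation. The lower bound holds however the parameters are chosen. The result is asymptotic, and it does not address the sample size or computation needed to find a nearly optimal model.

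## A Proof of Proposition 1

In both appendices, $T$ is large and $n=\lceil T\rceil$. Constants $C$ do not depend on $T$ or on the model. A quantity is *negligible* if it is $O(e^{-CT})$ for every $C$.

A function is *caloric* if it satisfies $\partial_sh+\frac12\partial_x^2h=0$. The *caloric extension* of a polynomial $P$ is $H(x,s)=\mathbb E\,P(x+i\sqrt sZ)$, where $Z$ is standard normal. It satisfies $\phi_s*H(\cdot,s)=P$.

Let $X_s$ be Brownian motion. Then $H(X_s,s)$ is a martingale, and $\phi_{\sigma^2-s}(X_s-\mu)$ is a nonnegative supermartingale.

### A.1 Blocks of scales

We may assume $M\le T^3$. Fix a small $\eta>0$, place a breakpoint at $0$, and set $\alpha=m+1/p$. For $e^{-T/\alpha}\le R\le e^{-\eta T}$, put

$$\varepsilon=e^{-T}R^{-1/p},\qquad U=\ln(R^m/\varepsilon)=T-\alpha\ln(1/R).$$

Either hypothesis of the proposition implies

$$\int_{-R}^R|q-f|\le C\varepsilon R. \tag{A.1}$$

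For the norm this is Hölder's inequality. For relative entropy, combine $\int(\sqrt q-\sqrt f)^2\le D(f\|q)$ with $|q-f|\le(\sqrt q-\sqrt f)^2+2\sqrt f\,|\sqrt q-\sqrt f|$ and $R\ge e^{-2T}$.

The *size* of a kernel is $\max(|\mu_j|,\sigma_j)$. Set $\ell=T^{2/3}$ and $\beta=e^{-\sqrt T}$. A *block* consists of the kernels with size in $(r,R]$, where $r=e^{-\ell}R$. Let $\ln(1/R)$ run through an arithmetic progression of step $\ell$, subject to $R\le e^{-\eta T}$ and $U\ge10\eta T$.

Call a kernel of a block *marginal* if its size is at least $\beta^3R$. By averaging, the offset of the progression can be chosen so that at most $3T^{-1/6}M$ kernels are marginal.

Let $N_r$ be the weighted sum of all kernels of size at most $r$, and define

$$a_\pm(r)=e^{-(1+1/\alpha)T}+\int_{0<\pm x<\beta r}N_r(x)\,dx.$$

These functions are nondecreasing and at most $2$. Call a block *regular* if $a_\pm(R)\le\exp(T^{5/6})\,a_\pm(r)$ for both signs. Of the order of $T^{1/3}$ blocks, only $O(T^{1/6})$ are irregular.

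We will prove that a regular block with $M'$ kernels, of which $M''$ are marginal, satisfies

$$M'+M''\ge\frac{2k}{\pi^2}(U-3\eta T)\,\ell-o(T\ell). \tag{A.2}$$

The right sides sum to $\big(k/(\pi^2\alpha)-O(\eta)-o(1)\big)T^2$. Blocks at different breakpoints are disjoint. Summing over breakpoints and letting $\eta\to0$ then proves the proposition.

### A.2 Estimates within a regular block

Write $a\preceq b$, or $b\succeq a$, if $a\le\exp(CT^{5/6})\,b$. In particular, $\beta^jr\succeq R$ for each fixed $j$. Kernels of size at most $R$ have total weight at most $2$, since each has at least half its mass in $\mathcal X$.

Let $W=q-N_R$. We first show that $|W(z)|\le C/R$ for complex $|z|\le R/10$. Consider one kernel of $W$.

- If $\sigma_j\ge|\mu_j|$, its modulus at $z$ is at most $e^3$ times its value anywhere on $[-R,R]$.
- Otherwise $|\mu_j|>R$, say $\mu_j>R$. For $z=x+iy$ and $x'\in[R/2,R]$ we have $(\mu_j-x)^2-y^2\ge(\mu_j-x')^2$. Its modulus at $z$ is then at most its value at $x'$.

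Integrating and summing gives the bound.

Let $P_\pm$ be the Taylor polynomials of $f_\pm-W$ at $0$ of degree $n$. Their remainders are negligible on $|z|\le\beta R$. Let $H_\pm$ be their caloric extensions, and put

$$V(x,s)=\sum_{j\text{ in the block}}w_j\,\phi_{\sigma_j^2-s}(x-\mu_j).$$

The function $V$ is smooth and caloric except at the *nodes* $(\mu_j,\sigma_j^2)$. By (A.1),

$$\int_{0<\pm x<\beta R}|V(x,0)+N_r(x)-P_\pm(x)|\,dx\le C\varepsilon R. \tag{A.3}$$

The difference $K=H_+-H_-$ extends the Taylor polynomial of $f_+-f_-$, whose coefficients grow at most geometrically. For $|x|\le\sqrt R$ and $s\le2R^2$, this gives

$$K(x,s)=c\,\mathbb E(x+i\sqrt sZ)^m+O\big((|x|+\sqrt s)^{m+1}\big), \tag{A.4}$$

and $\partial_xK=c+o(1)$ when $m=1$. For Brownian motion started in $[-R,R]$, values $|X_s|>\sqrt R$ contribute negligibly to expectations of $K$.

Define $A_\pm=\varepsilon+a_\pm(R)/R$.

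**Lemma 1.**

(a) $|H_\pm|+R^2|\partial_sH_\pm|\preceq A_\pm$ when $|x|,\sqrt s\le\beta^2R$.

(b) $V+R^2|\partial_sV|\preceq\min(A_+,A_-)$ when $|x|,\sqrt s\le\beta r$.

(c) If $A_+\ge e^{\eta T}\varepsilon$, there are $x_+\in(0,\beta r)$ and $\rho$ with $R\preceq\rho\le x_+/T$ such that $H_+-V\succeq A_+$ on $\{x_+\}\times[0,\rho^2]$. The mirror statement holds for $A_-$, with a point $x_-<0$.

*Proof.* (a) By (A.3), $\int_0^{\beta R}|P_+|\le CA_+R$. The Nikolskii and Markov inequalities give $|P_+^{(j)}(0)|\preceq A_+(2n^2/\beta R)^j$, uniformly in $j$. Hence

$$|P_+(z)|+R^2|P_+''(z)|\preceq A_+\exp(2n^2|z|/\beta R).$$

Set $z=x+i\sqrt sZ$ and take expectations. The other sign is the same.

(b) Kernels with $|\mu_j|>T\sigma_j$ are negligible in this region, as are their $s$-derivatives. Every other kernel of the block has $\sigma_j\ge r/T$. It varies by at most a factor of $2$ over the region, and its logarithmic $s$-derivative is $O(T^4/r^2)$. Its value is therefore at most $2/(\beta r)$ times its contribution to either $a_\pm(R)$.

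(c) Regularity and (A.3) give $\int_0^{\beta r}(P_+(x)-V(x,0))\,dx\succeq A_+R$. By (a), the integrand is $\preceq A_+$. It is therefore $\succeq A_+$ at some point $x_+\succeq R$. The derivative bounds in (a) and (b) extend this to the stated segment. ∎

### A.3 An oscillating probe

Define $Y(L)=\int_0^\infty z^{i\omega}\phi(z-L)\,dz$.

**Lemma 2.** For $\omega\ge2$,

$$\ln|Y(L)|+\frac{\pi\omega}4\ge\begin{cases}-C(1+|L|)\sqrt\omega,&-\sqrt\omega\le L\le0,\\ L^2/2-C\sqrt\omega,&0\le L\le\sqrt{8\omega/9}.\end{cases}$$

*Proof.* Integration by parts gives $Y''+LY'=i\omega Y$. Thus $y=e^{L^2/4}Y$ satisfies $y''=(Q+i\omega)y$ with $Q=L^2/4+1/2$. Both $y$ and $y'$ vanish at $-\infty$.

Put $a=|y|^2$, $d=|y'|^2$, and $b_1+ib_2=\bar yy'$. Then

$$a'=2b_1,\qquad b_1'=d+Qa,\qquad b_2'=\omega a,\qquad d'=2Qb_1+2\omega b_2.$$

All four functions are consequently nonnegative and nondecreasing. Let $\kappa=\sqrt{2\omega}$ and $\Lambda=a+2(b_1+b_2)/\kappa+2d/\kappa^2$. The equations give

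$$\kappa\Lambda\le\Lambda'\le(\kappa+2Q/\kappa)\Lambda.$$

Since $a''\ge2d$, we have $a(L)\ge a(L-1)+d(L-1)\ge\Lambda(L-1)/2$. The gamma integral gives

$$\Lambda(0)\ge|Y(0)|^2=\frac1{4\cosh(\pi\omega/2)}.$$

Integrating the bounds on $\Lambda'/\Lambda$ proves the first case. For $L\ge0$ it gives the lower bound $L\sqrt{\omega/2}-L^2/4-C\sqrt\omega$. Finally, $L\sqrt{\omega/2}\ge3L^2/4$ when $L^2\le8\omega/9$. ∎

We describe a probe for the right side. Probes for the left side are mirror images. A probe has parameters $L=O(\sqrt T)$, $\omega\in[\eta T,CT]$, and $0<\delta\le1$, satisfying

$$\delta\,|Y(L)|\ge e^{\eta T/2}\varepsilon. \tag{A.5}$$

Let $t_1=\ln(\beta^4R)$. Put $\chi(t)=0$ for $t<\ln r$. For $t\ge\ln r$, let $\chi(t)$ be the probability that $t_1$ plus a sum of $n$ independent uniform variables on $[0,\sqrt T/n]$ exceeds $t$. Define

$$g(x,s)=\delta r\int\chi(t)\cos(\omega t)\,\phi_{e^{2t}-s}(x-Le^t)\,dt.$$

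Bounding the kernel by $(2\pi(e^{2t}-s))^{-1/2}$ shows that $g$ is continuous and $|g|\le\delta$. It is caloric away from the *fence*

$$\Gamma=\{(L\max(\sqrt s,\beta^2r),\,s):\ 0\le\sqrt s\le\beta^3R\}.$$

We always choose $L$ so that $\Gamma$ contains no node.

For $r/\beta\le x\le\beta^4R$, the substitution $z=xe^{-t}$ gives

$$g(x,0)=\frac{\delta r}x\Big(\operatorname{Re}\big[x^{i\omega}\overline{Y(L)}\big]+\text{negligible}\Big). \tag{A.6}$$

Indeed, the lower cutoff omits only $z>1/\beta$. For the upper cutoff, expand $\phi(z-L)=\sum_jc_jz^j$, where $\sum_j|c_j|\le2$. One integration by parts yields

$$\Big|\int_{t_1}^\infty(1-\chi(t))\,e^{(i\omega-j-1)t}\,dt\Big|\le e^{-(j+1)t_1}\Big(\frac{2n}{\omega\sqrt T}\Big)^n.$$

The last factor is negligible, and $x\le e^{t_1}$, so (A.6) follows.

Put $u=V-H_+-g$. On the range in (A.6), $N_r$ has negligible integral. Each full interval on which the cosine in (A.6) has modulus at least $1/2$ has length $\succeq R$. By (A.3) and (A.5), $u(\cdot,0)$ has the sign of $-g$ somewhere in each such interval.

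We can thus choose $\omega\ell/(2\pi)-o(T\ell)$ *test points* at which $u(\cdot,0)>0$, with a point where $u(\cdot,0)<0$ between any two.

### A.4 Linking test points to nodes

A *positive path* is the graph of a continuous function on some $[0,s']$ that starts at a test point, avoids the nodes, and has $u>0$ throughout. A test point is *linked* to a node if positive paths from it end arbitrarily close to that node.

**Lemma 3.** If no positive path meets $\Gamma$, then at least $\omega\ell/(2\pi)-o(T\ell)$ nodes are linked to test points. Each nonmarginal linked node satisfies $\mu_j>L\max(\sigma_j,\beta^2r)$.

*Proof.* Surround each node by a small closed square disjoint from $\Gamma$. Start $X$ at a test point. Stop when its graph meets a square, $\Gamma$, or the set $\{u\le0\}$, or when $s=2R^2$.

The stopped process $u(X_s,s)$ is a martingale with positive mean. Hence some positive path reaches a square or reaches $s=2R^2$. At that level $u=-H_+$, which is positive on at most $n+1$ intervals. Shrinking the squares shows that every test point is linked to a node or joined to one of these intervals.

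Suppose two test points are linked to the same node. Take positive paths from both to its square, and continue them vertically to the top of the square. Start $X$ at a point $y$ between the test points with $u(y,0)<0$. Stop it on either continued path or at the top of the square.

The fence lies to the left of both paths, so $u(X_s,s)$ is a supermartingale up to this time. Its final value is positive unless $X$ visits the square. As the square shrinks, the probability of a visit tends to zero, while $u$ remains bounded below there. This gives $u(y,0)\ge0$, a contradiction.

The same argument shows that two test points cannot be joined to the same interval at $s=2R^2$. The count follows. The last assertion holds because positive paths stay to the right of $\Gamma$ for as long as $\Gamma$ exists. ∎

**Lemma 4.** Suppose $\delta\le\min(1,e^{-\eta T}A_+)$ and $\ln(\delta/\varepsilon)\ge2\eta T$. Choose

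$$\frac{\pi\omega}4=\ln(\delta/\varepsilon)-\eta T,\qquad -T^{0.45}-1\le L\le-T^{0.45}.$$

Then (A.5) holds, and no positive path meets $\Gamma$.

*Proof.* Lemma 2 gives (A.5). Suppose a positive path meets $\Gamma$. Start $X$ at the point $x_+$ of Lemma 1, which lies between the foot of $\Gamma$ and the foot of the path. Stop when it meets either one.

On the path, $H_+-V\le\delta$. On the fence, $H_+-V\le H_+\preceq A_+$. The reflection principle on dyadic time intervals bounds the probability of meeting the fence by $Te^{-L^2/4}$. Since $H_+-V$ is a submartingale along $X$,

$$(H_+-V)(x_+,0)\le\delta+\exp\big(CT^{5/6}-T^{0.9}/4\big)A_+.$$

This contradicts Lemma 1(c). ∎

### A.5 The case in which one of $A_\pm$ is small

Suppose $\min(A_+,A_-)\le e^{-\eta T}R^m$. After a reflection if necessary, $A_-=e^{-\lambda}R^m$ with $\eta T\le\lambda\le U$.

We must have $c>0$. Otherwise $P_+=P_-+K$, together with (A.4) and Lemma 1(a), would give the negative part of $P_+$ an integral $\succeq R^{m+1}$ over $(0,\beta^2R)$. This contradicts (A.3).

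For the right probe, choose $L$ in $[\sqrt{2\lambda-\eta T}-1,\sqrt{2\lambda-\eta T}]$ at distance at least $T^{-4}$ from every $\mu_j/\sigma_j$. Take

$$\delta=e^{-\eta T}R^m,\qquad \frac{\pi\omega}4=U-2\eta T+\frac{L^2}2.$$

Since $U\ge10\eta T$ and $U\ge L^2/2$, we have $\pi\omega/4\ge0.9L^2$. Hence $L^2\le8\omega/9$, and Lemma 2 gives (A.5).

We next show that $u<0$ on $\Gamma$. By (A.4) and Lemma 1(a), $H_+=H_-+K\succeq R^m$ there. On the vertical part of $\Gamma$, Lemma 1(b) gives $V\preceq A_-$.

On the curved part, let $x=L\sqrt s$ and consider a kernel with $\sigma_j^2>s$. Put $v=\sqrt{\sigma_j^2-s}$ and $z=|x-\mu_j|/v$. The Cauchy–Schwarz inequality and the choice of $L$ give

$$\mu_j^2/\sigma_j^2\le z^2+L^2,\qquad T^{-4}\sigma_j\le|\mu_j-L\sigma_j|\le(z+L)v.$$

The value $\phi(z)/v$ of the kernel is therefore negligible if $z\ge T$. Otherwise it is at most $2T^5e^{L^2/2}\phi_{\sigma_j^2}(\mu_j)$. Summing and applying Lemma 1(b) at the origin,

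$$V\preceq e^{L^2/2}A_-\le e^{-\eta T/2}R^m\quad\text{on }\Gamma.$$

Thus $u<0$ on $\Gamma$, and Lemma 3 applies to the right probe.

If $U-\lambda\ge3\eta T$, use Lemma 4 on the left with $\delta=e^{-\eta T}A_-$. Otherwise use no left probe. In either case the frequencies used sum to at least $(4/\pi)(2U-6\eta T)$.

For a nonmarginal node, consider the ratio $\mu_j/\max(\sigma_j,\beta^2r)$. It exceeds $\sqrt{\eta T}-1$ if the node is linked on the right, and is less than $T^{0.45}+1$ if it is linked on the left. Only marginal nodes can be counted twice. This proves (A.2), even with $k$ replaced by $2$.

### A.6 The remaining case

Now suppose both $A_\pm\ge e^{-\eta T}R^m$. Apply Lemmas 3 and 4 on both sides with $\delta=e^{-2\eta T}R^m$. Each side has at least $(2/\pi^2)(U-3\eta T)\ell-o(T\ell)$ linked nodes. This proves (A.2) when $k=1$. For $k=2$, it suffices to show that no node is linked on both sides.

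Suppose one is. Take positive paths $\xi_+$ and $\xi_-$ from the two sides to a small square about the node. Continue them vertically to the top of the square, at time $s_1\le2R^2$.

Start $X$ at $x\in[-\beta r,\beta r]$. Let $\mathcal E$ be the event that, by time $s_1$, it reaches $\{X_s\ge\xi_+(s)\}$ and does so no later than it reaches $\{X_s\le\xi_-(s)\}$. This event is *increasing*: it is preserved when the path $X$ is raised pointwise.

Stop $X$ on either path or at $s_1$. Unless it visits the square, at that moment

$$V\ge H_-+K\,1_{\mathcal E}-\delta.$$

We use at most three starting points, all chosen independently of the square. For a sufficiently small square, optional stopping gives at these points

$$P_-(x)-V(x,0)\le2\delta-\mathbb E_x[K(X_{s_1},s_1);\mathcal E]. \tag{A.7}$$

Here $K$ may be evaluated at $s_1$ because it is a martingale along $X$ and $\mathcal E$ is determined at the stopping time. Adding $K(x,0)$ to both sides gives

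$$P_+(x)-V(x,0)\le2\delta+\mathbb E_x[K(X_{s_1},s_1);\mathcal E^c]. \tag{A.8}$$

*Jumps.* By reflection, assume $c>0$. By (A.4), the expectation in (A.7) is nonnegative up to a negligible term. Taking $x=x_-$ contradicts Lemma 1(c).

*Convex corners.* An increasing event is nonnegatively correlated with every nondecreasing function of a Brownian increment. To see this, condition on the bridge over that time interval and on all increments outside it. Then apply Chebyshev's association inequality to the one remaining variable.

The function $K(y,s_1)-cy/2$ is increasing for $|y|\le\sqrt R$. Put

$$\varpi(x)=\mathbb P_x(\mathcal E),\qquad B(x)=\mathbb E_x[X_{s_1}-x;\mathcal E]\ge0.$$

The correlation inequality gives

$$\mathbb E_x[K(X_{s_1},s_1);\mathcal E]\ge K(x,0)\,\varpi(x)+\tfrac c2B(x)-\text{negligible}. \tag{A.9}$$

Use this in (A.7) at $x_-$ and in (A.8) at $x_+$. Since $|K(x_\pm,0)|\le CR$, Lemma 1(c) yields

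$$\varpi(x_-)\succeq e^{-\eta T},\qquad 1-\varpi(x_+)\succeq e^{-\eta T}. \tag{A.10}$$

By (A.3) and $\varepsilon\le e^{-10\eta T}R$, there is a point $x_0\in(-e^{-3\eta T}R,0)$ with $P_-(x_0)-V(x_0,0)\ge-\delta$. This is the third starting point. There (A.7) and (A.9) give

$$B(x_0)\le C\delta=Ce^{-2\eta T}R. \tag{A.11}$$

We finish by showing that $B(x_0)$ must be larger. Take the smaller of the two values of $\rho$ in Lemma 1(c). Neither path can cross the segment on its own side. Both therefore avoid $[x_-,x_+]\times[0,\rho^2]$, and $s_1>\rho^2$.

Define $\mathcal E'$ in the same way as $\mathcal E$, but ignoring times before $\rho^2$. Let $\psi(x)=\mathbb P_x(\mathcal E')$. Starting from $x_0$, the two events differ with negligible probability, because $\rho\le|x_\pm|/T$. Since $\varpi$ is nondecreasing, (A.10) shows that both $\psi(x_0)$ and $1-\psi(x_0)$ are $\succeq e^{-\eta T}$.

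Apply the correlation inequality to the increment after time $\rho^2$, and differentiate the Gaussian density of $X_{\rho^2}$. This gives

$$\mathbb E_{x_0}[X_{s_1}-x_0;\mathcal E']\ge\mathbb E_{x_0}[X_{\rho^2}-x_0;\mathcal E']=\rho^2\psi'(x_0).$$

We now use the Gaussian isoperimetric inequality [10]. If a Borel set of Wiener measure $\Phi(b)$ is enlarged by adding all functions $h$ with $h(0)=0$ and $\int h'^2\le a^2$, the result has measure at least $\Phi(b+a)$. Such functions satisfy $|h|\le a\sqrt{s_1}$ on $[0,s_1]$. Since $\mathcal E'$ is increasing,

$$\psi(x+a\sqrt{s_1})\ge\Phi\big(\Phi^{-1}(\psi(x))+a\big),\qquad a>0.$$

It follows that $\psi'\ge\min(\psi,1-\psi)/(2\sqrt{s_1})$. As $\rho\succeq R$, we obtain $B(x_0)\succeq e^{-\eta T}R$, contradicting (A.11). This proves (A.2), and with it the proposition. ∎

## B Proof of Proposition 2

We first represent $f$, up to a small error, as a continuous positive mixture. We then discretize that mixture.

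### B.1 Continuing the branches

By the Bernstein–Walsh theorem [11], each branch of $f$ can be approximated within $O(e^{-2T})$ by a polynomial $P$ of degree $O(T)$, on a fixed complex neighborhood of its interval. A correction of bounded degree makes its derivatives through order $m$ exact at each adjacent breakpoint.

For $x$ in a smaller fixed neighborhood, every complex $\zeta$, and each fixed $j$,

$$|P^{(j)}(x+\zeta)|\le Ce^{CT|\zeta|^2}. \tag{B.1}$$

For small $\zeta$ this is Cauchy's estimate. For the remaining $\zeta$ it follows from the polynomial growth bound $(C(1+|\zeta|))^{CT}$.

Write $s=\sigma^2$ and $\sigma=e^{-v}$. Put $v_0=\frac23\ln T$ and $v_*=C_1T$, with $C_1$ a large constant. We allow complex $v$ with $v_0-1\le\operatorname{Re}v\le v_*+1$ and $|\operatorname{Im}v|\le1$.

Since $T|\sigma|^2\to0$, (B.1) shows that the caloric extension of $P$ is $H=P+O(\sigma^2)$ near its interval. At a breakpoint placed at $0$, with adjacent extensions $H_\pm$, it also gives

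$$\sigma^{-m}(H_+-H_-)(\sigma L,\sigma^2)=c\,\mathrm{He}_m(L)+O(\sigma) \tag{B.2}$$

for bounded complex $L$. Here $\mathrm{He}_m(L)=\mathbb E(L+iZ)^m$ is the Hermite polynomial.

### B.2 Joining the branches

At each breakpoint we construct $k$ curves $x=\sigma L(v)$. Along each, two caloric functions agree, and the slope drops from left to right.

*The case $k=1$.* Choose a zero $L_0$ of $\mathrm{He}_m$ with $c\,\mathrm{He}_m'(L_0)<0$. For a concave corner, take $L_0=0$. For $m\ge2$, such a zero exists because the derivative alternates in sign over the $m$ simple real zeros. Join $H_-$ to $H_+$ along the zero of (B.2) near $L_0$.

*A convex corner.* Define $\Psi$ by $\Psi''=e^{L^2/2}$, $\Psi(0)=-1$, and $\Psi'(0)=0$. Then $\Psi''-L\Psi'+\Psi=0$, so

$$G=\tfrac12(H_++H_-)+\sigma\Psi(x/\sigma)$$

is caloric. At $x=\sigma L$ we have $(G-H_\pm)/\sigma=\Psi(L)\mp cL/2+O(\sigma)$. By convexity, $\Psi(L)=cL/2$ has one positive root $L_0$, and $\Psi'(L_0)>c/2$. Join $H_-$ to $G$ near $-L_0$, and join $G$ to $H_+$ near $L_0$.

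*A jump.* Define $\Psi$ by $\Psi(0)=0$ and $\Psi'(L)=e^{L^2/2}\int_0^Le^{-y^2/2}\,dy$. Then $\Psi''-L\Psi'=1$, so

$$G=T^{-2}\big(\Psi(x/\sigma)+v\big)$$

is caloric. Choose $L_-<0<L_+$ with $\Psi(L_\pm)=T^2f_\pm(0)$. Then $|L_\pm|\sim2\sqrt{\ln T}$. The formula for $\Psi'$ and the relation $\Psi'(L)\sim L\Psi(L)$ give

$$G-H_\pm=f_\pm(0)(e^\zeta-1)+o(1)\qquad\text{at }L=L_\pm+\zeta/L_\pm,\quad|\zeta|\le1,$$

uniformly in $v$. Join $H_-$ to $G$, and $G$ to $H_+$, along the zeros near $\zeta=0$.

In all three cases, Rouché's theorem gives a unique simple zero $L(v)$ in the indicated neighborhood. It is holomorphic in $v$, real for real $v$, and $O(\sqrt{\ln T})$. The displayed expansions show that the drop in slope $d(v)$ is positive for real $v$, and that its holomorphic continuation satisfies $|d(v)|\le CT|\sigma|^{m-1}$.

For real $v$, let $V(x,s)$ be the continuous, piecewise caloric function obtained from these joins. It is positive and bounded on a fixed neighborhood of $\mathcal X$. In the sense of distributions, $\partial_sV+\frac12\partial_x^2V$ consists of a point mass $-d(v)/2$ on each curve. Differentiating $\phi_s*V(\cdot,s)$ and integrating from $s_*=e^{-2v_*}$ to $s_0=e^{-2v_0}$ gives

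$$\phi_{s_*}*V(\cdot,s_*)=\phi_{s_0}*V(\cdot,s_0)+\sum_{\text{curves}}\int_{v_0}^{v_*}F_v\,dv, \tag{B.3}$$

where

$$F_v(x)=\sigma\,d(v)\,\phi\big(x/\sigma-L(v)\big).$$

On $\mathcal X$, the left side of (B.3) is $f+O(e^{-2T})$ except within distance $Te^{-v_*}$ of the breakpoints. There the additional error is $O(1)$ at a jump and $O(Te^{-v_*})$ otherwise. For $C_1$ large, the $L_p$ error is at most $e^{-T}$.

### B.3 Discretization

Fix $0<\theta<\pi/4$, and consider a curve at a breakpoint with $\alpha=m+1/p$. For $|\operatorname{Im}v|\le\theta$,

$$\operatorname{Re}(x/\sigma-L)^2\ge\tfrac12\cos(2\theta)\,|x/\sigma|^2-C|L|^2.$$

Consequently,

$$\|F_v\|_p\le T^Ce^{-\alpha\operatorname{Re}v}. \tag{B.4}$$

Split $F_v$ into $\chi F_v$ and $(1-\chi)F_v$, where now

$$\chi(v)=\Phi\big((v-0.7\ln T)\sqrt{T/\ln T}\big).$$

The inequality $|\Phi(a+ib)|\le e^{b^2/2}\Phi(a)$ shows that $|\chi|\le e^{o(T)}$ in the strip, and that $\chi$ is negligible on $\operatorname{Re}v=v_0$. Also, $1-\chi$ is negligible for real $v\ge\frac34\ln T$.

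*Broad kernels.* Collect the terms $(1-\chi)F_v$ and the first term on the right of (B.3). Up to a negligible uniform error on $\mathcal X$, they form a positive mixture with bounded means and with standard deviations between $h=T^{-3/4}$ and $T^{-2/3}$. Here (B.1) controls the discarded part of $V$.

Again up to a negligible error, this mixture is $\phi_{h^2}*\nu$, where $\nu$ is a positive measure of mass at most $T^C$ on a fixed interval. We reduce $\nu$ by moment matching, as in [12, 2]. On each subinterval of length $h$, Carathéodory's theorem replaces $\nu$ by at most $n+1$ positive atoms with the same moments through order $n$. Taylor's formula and $\|\phi^{(n)}\|_\infty\le\sqrt{n!}$ show that the change is negligible. This uses $O(T^{7/4})$ kernels.

*Narrow kernels.* We use the following rule from [4, Lemma 3.3], a variant of the contour estimate for the trapezoidal rule [13]. Let

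$$\Theta(v)=\frac12+\int_{v_0}^v\frac{T-\alpha y}{2\pi\theta}\,dy.$$

Suppose $T-\alpha b\ge1+\alpha\theta$ and $\Theta(b)=N+\frac12$ for a positive integer $N$. Define $v_1,\dots,v_N\in(v_0,b)$ by $\Theta(v_j)=j$. If $\mathcal F$ is holomorphic near $[v_0,b]+i[-\theta,\theta]$, then

$$\Big|\int_{v_0}^b\mathcal F-\sum_{j=1}^N\frac{\mathcal F(v_j)}{\Theta'(v_j)}\Big|\le\sum_\pm\int_{v_0}^b\frac{|\mathcal F(v\pm i\theta)|}{e^{T-\alpha v}-1}\,dv+\frac32\sum_{a\in\{v_0,b\}}\int_{-\theta}^\theta|\mathcal F(a+iy)|\,dy.$$

Take the largest permitted $b$. Then $b=T/\alpha-O(1)$ and $N\le T^2/(4\pi\theta\alpha)$.

Apply the rule to $\chi(v)F_v(x)$ and take $L_p$ norms in $x$. By Minkowski's inequality and (B.4), the error is at most $e^{-T+o(T)}$. The omitted integral over $[b,v_*]$ obeys the same bound. Each term of the quadrature sum is a Gaussian with positive weight.

Summing over all curves, we obtain a positive sum of at most

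$$\Big(\frac{S_p}{4\pi\theta}+o(1)\Big)T^2$$

kernels with $L_p$ error at most $e^{-T+o(T)}$. Add the kernel $e^{-T}\phi$ and normalize over $\mathcal X$. The error bound is preserved, and the resulting model satisfies $q\ge e^{-T}/C$ on $\mathcal X$.

Where $q\ge f/2$, we have $f\ln(f/q)-f+q\le(f-q)^2/q$. Elsewhere the left side is at most $CT$, while $|f-q|$ is bounded below. Thus $D(f\|q)\le CT\|f-q\|_2^2$, which is at most $e^{-2T+o(T)}$ when $p=2$.

Replace $T$ by $(1+\eta)T$ to absorb the $o(T)$ terms. Letting $\eta\to0$ and $\theta\to\pi/4$ completes the proof. ∎
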